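\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\edim}{\mathrm{dim_E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sG}{\mathsf{G}}
\DeclareMathOperator{\tr}{tr}

\title{Kernels Are Universal for Convex Function Classes:\\ Minimax Regret, Information Gain and Eluder Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Kakade, Lee and Lei proved that eluder dimension and information gain agree on balls of a reproducing kernel Hilbert space (RKHS). They conjectured that, on a general convex class, eluder dimension gives sublinear regret only if information gain is sublinear. We prove this for the standard eluder regret bounds, and we show that the same restriction applies to every algorithm. If a symmetric convex class has minimax bandit regret $R_T$, then GP-UCB with a suitable kernel has regret $O((\sqrt T+R_T^2/\sqrt T)\log T)$. If $R_T=O(T^\alpha)$ with $\alpha<3/4$, then the class lies in an RKHS ball with sublinear information gain. The exponent $3/4$ is sharp. At this rate there are convex classes that lie in no such ball, and there are $\ell_1$ balls whose regret is only logarithmic in their eluder dimension.
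\end{abstract}

\section{Introduction}

Eluder dimension was introduced by Russo and Van Roy \cite{RV13} to analyze optimistic algorithms and Thompson sampling over an arbitrary class of reward functions. It is now a standard assumption in reinforcement learning with general function approximation \cite{WSY20,JLM21}. Information gain plays the same role for kernel methods. It governs the regret of GP-UCB \cite{SKKS10,WWR23} and of kernel value iteration \cite{YJW20}, and it requires the class to lie in an RKHS.

Huang, Kakade, Lee and Lei \cite{HKLL21} showed that the two measures are equivalent when the class is an RKHS ball; one direction is also in \cite{JLM21}. They conjectured that the extra generality of eluder dimension gains nothing on convex classes: it should yield sublinear regret only when information gain is sublinear. They also asked for complexity measures that benefit from structure such as sparsity. Without convexity, eluder dimension can be much smaller than the dimension of any generalized linear representation \cite{LKFS22}.

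Later work has sharpened the picture for a given kernel. The growth of information gain is known for the common kernels \cite{VKP21,JAT26}. Ma and Scarlett \cite{MS26} proved that the minimax regret over an RKHS ball is $\Omega(\sqrt{T\gamma_T/\log T})$ for every non-constant continuous kernel on a compact domain, where $\gamma_T$ is the maximum information gain. These results do not say when a kernel exists. Sch\"olpple and Steinwart \cite{SS23} studied existence through factorization of operators, and found that a H\"older space fits in an RKHS roughly when its smoothness exceeds half the dimension. In another direction, the decision-estimation coefficient \cite{FKQR21} and the maximin volume \cite{HW24} describe learnability for general classes. They are values of games, and they do not provide a kernel or a bound on the eluder dimension.

Two questions remain:
\begin{center}
{\em Does every convex class of small eluder dimension come from a kernel?\\
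Can any algorithm learn a convex class that kernel methods cannot?}
\end{center}

\paragraph{Contribution.} We answer both questions, with sharp thresholds.
\begin{itemize}
\item For every symmetric convex class and every horizon, the normalized minimax regret $R_T/\sqrt T$, the critical eluder dimension and the information gain of the best approximating kernel are polynomially equivalent, up to factors of $\log T$. Replacing the best algorithm by GP-UCB at most squares the normalized regret, up to a factor of $\log T$.
\item A convex class lies in an RKHS ball with sublinear information gain if $\int_0^1\sqrt{\edim(\cF,\epsilon)}\,d\epsilon<\infty$. This proves the conjecture of \cite{HKLL21} for the regret bounds considered there (Remark~\ref{rem:conj}). For a symmetric convex class it also suffices that $\sum_T R_T^2\,T^{-5/2}<\infty$. Neither condition can be weakened.
\item Sparsity begins to help exactly at regret $T^{3/4}$. There is an $\ell_1$ ball with eluder dimension at least $N$ and regret $O(T^{3/4}\log(NT))$.
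\end{itemize}
We make no smoothness, eigenvalue or covering assumption. The kernel is built from the algorithm, or from the eluder bound.

\section{Preliminaries}

\paragraph{Notation.}
\begin{itemize}
\item $\cX$ is the action set. In statements about algorithms we take it countable, to avoid questions of measurability. No bound depends on its size.
\item $\cF\subseteq[-1,1]^\cX$ is a nonempty function class. It is \emph{symmetric} if $\cF=-\cF$.
\item $K(x,x')=\langle\phi(x),\phi(x')\rangle$ is a positive semidefinite kernel, and $\cB_K=\{\langle\theta,\phi(\cdot)\rangle:\|\theta\|\le1\}$ is the unit ball of its RKHS. We fix the radius and leave the scale of $K$ free.
\item $\|f\|_\pi$ is the $L_2(\pi)$ norm, and $\|v\|_V^2=v^\top Vv$.
\item $C$ and $c$ are positive absolute constants that may change from line to line.
\end{itemize}

\paragraph{Minimax Regret.} In round $t$ the learner plays $x_t\in\cX$ and observes $f(x_t)+\xi_t$. Here $f\in\cF$ is unknown and the $\xi_t$ are independent standard Gaussians.

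\begin{definition}[Minimax Regret]
The minimax regret and the minimax simple regret are
\[
R_T=\inf_{\mathrm{alg}}\sup_{f\in\cF}\E\sum_{t=1}^T\big(\sup f-f(x_t)\big),\qquad
r_T=\inf_{\mathrm{alg}}\sup_{f\in\cF}\E\big[\sup f-f(\hat x)\big],
\]
where algorithms may be adaptive and randomized, and $\hat x$ is an action chosen after $T$ rounds. We write $\rho_T=r_T+T^{-1/2}$.
\end{definition}
Choosing $\hat x$ uniformly among the actions played shows that $r_T\le R_T/T$.

\paragraph{Eluder Dimension.}
\begin{definition}[Eluder Dimension \cite{RV13}]
A point $x$ is $\epsilon$-independent of $x_1,\dots,x_n$ if some $g\in\cF-\cF$ has $\sum_i g(x_i)^2\le\epsilon^2$ and $g(x)>\epsilon$. The eluder dimension $\edim(\cF,\epsilon)$ is the supremum of the lengths of sequences in which each point is $\epsilon'$-independent of the earlier ones, for a common $\epsilon'\ge\epsilon$.
\end{definition}

\begin{definition}[Critical Eluder Dimension]
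$\sE_T=\min\{k\in\{1,2,\dots\}:\edim(\cF,k/\sqrt T)\le k\}$.
\end{definition}
Since $\edim(\cF,\epsilon)$ is nonincreasing in $\epsilon$, we have $\sE_T\ge\min\{\edim(\cF,\epsilon),\epsilon\sqrt T\}$ for every $\epsilon>0$.

\paragraph{Information Gain.}
\begin{definition}[Maximum Information Gain \cite{SKKS10}]
For $\lambda>0$,
\[
\gamma_T(\lambda;K)=\sup_{x_1,\dots,x_T\in\cX}\log\det\Big(I+\frac1\lambda\sum_{t=1}^T\phi(x_t)\phi(x_t)^\top\Big).
\]
\end{definition}

To attach an information gain to a class, we optimize over the kernel.

\begin{definition}[Information Gain of a Class]
A kernel $K$ is a \emph{$k$-kernel} for $\cF$ at horizon $T$ if $\gamma_T(k;K)\le k$ and every $f\in\cF$ is within $\sqrt{k/T}$, in the uniform norm, of a member of $\cB_K$. We let $\sG_T$ be the least integer $k\ge1$ for which a $k$-kernel exists.
\end{definition}
The tolerance $\sqrt{k/T}$ is the statistical error of a model with $k$ parameters.

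\section{Main Results}

Our first two theorems concern a single horizon.

\begin{theorem}\label{thm:equiv}
Assume that $\cF$ is symmetric and convex, and let $T\ge4$. Then
\[
\text{\rm(a)}\ \ \sE_T\le16\,\sG_T,\qquad
\text{\rm(b)}\ \ \sG_T\le C\,(1+Tr_T^2)\log T,\qquad
\text{\rm(c)}\ \ R_T\le C\,\sE_T\sqrt{T\log T}.
\]
\end{theorem}

Part (b) is the main one: it turns an arbitrary algorithm into a kernel. Up to logarithms, the three parts give $\sE_T\lesssim\sG_T\lesssim1+R_T^2/T\lesssim\sE_T^2$. They also show that eluder dimension bounds the regret from below for each symmetric convex class. For all $\epsilon>0$,
\begin{equation}\label{eq:lower}
R_T+\sqrt T\ \ge\ \frac{c}{\sqrt{\log T}}\,\min\Big\{\sqrt{T\,\edim(\cF,\epsilon)},\ \sqrt\epsilon\,T^{3/4}\Big\}.
\end{equation}

\begin{theorem}\label{thm:ucb}
Assume that $\cF$ is symmetric and convex, and let $T\ge4$. There is a choice of kernel, regularizer and confidence width for which GP-UCB has expected regret at most
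\[
C\Big(\sqrt T+\frac{R_T^2}{\sqrt T}\Big)\log T
\]
for every $f\in\cF$. The bound also holds if an adaptive adversary restricts round $t$ to a nonempty set $\cX_t\subseteq\cX$, and regret is measured against $\sup_{\cX_t}f$.
\end{theorem}

The next two theorems give one kernel for all horizons, with no approximation error. For $T\ge\lambda>0$ we write
\[
\beta=(T/\lambda)\log^2(eT/\lambda).
\]

\begin{theorem}\label{thm:eluder}
Assume that $\cF$ is convex. Let $d(\epsilon)=1+\edim(\cF,\epsilon)$ and $J(\epsilon)=\int_0^\epsilon\sqrt{d(u)}\,du$. If $J(1)<\infty$, there is a kernel $K$ with $\cF\subseteq\cB_K$ and $\sup_xK(x,x)\le CJ(1)^2$, such that $\gamma_T(\lambda;K)=o(T)$ for each $\lambda$, and
\[
\gamma_T(\lambda;K)\le C\inf_{0<\epsilon\le1}\big\{d(\epsilon)\log(1+\beta)+\beta J(\epsilon)^2\big\}\qquad\text{for all }T\ge\lambda.
\]
\end{theorem}

Take $\epsilon=\beta^{-1/2}$. If $\edim(\cF,\epsilon)\le d\log(e/\epsilon)$ with $d\ge1$, then $\gamma_T(1;K)=O(d\log^2T)$. If $\edim(\cF,\epsilon)=O(\epsilon^{-p})$ with $p<2$, then $\gamma_T(1;K)=\widetilde O(T^{p/2})$.

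\begin{theorem}\label{thm:regret}
Assume that $\cF$ is symmetric and convex. Let $S_n=\sum_{j\ge n}\rho_j^2/\sqrt j$. If $S_1<\infty$, there is a kernel $K$ with $\cF\subseteq\cB_K$ and $\sup_xK(x,x)\le CS_1^2$, such that $\gamma_T(\lambda;K)=o(T)$ for each $\lambda$, and
\[
\gamma_T(\lambda;K)\le C\inf_{n\ge1}\big\{n\rho_n^2\log(1+\beta)+\beta S_n^2\big\}\qquad\text{for all }T\ge\lambda.
\]
\end{theorem}

Suppose that $R_T\le AT^\alpha$ for all $T$, where $A\ge1$ and $1/2\le\alpha<3/4$. Taking $n=\lceil(A^2\beta)^{1/(2-2\alpha)}\rceil$ gives
\begin{equation}\label{eq:rate}
\gamma_T(1;K)=\widetilde O\Big(A^{\frac1{1-\alpha}}\,T^{\frac{2\alpha-1}{2-2\alpha}}\Big),
\end{equation}
with a constant that depends only on $\alpha$.

The last two theorems show that these results are sharp. Call $\cF$ \emph{non-embeddable} if no bounded kernel has $\cF\subseteq\cB_K$. Note that an unbounded kernel has infinite information gain.

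\begin{theorem}\label{thm:tree}
Each of the following holds for some symmetric convex class $\cF$.
\begin{enumerate}
\item[\rm(a)] Given a nonincreasing $h:(0,1]\to[1,\infty)$ with $\int_0^1\sqrt h=\infty$: $\edim(\cF,\epsilon)\le4h(\epsilon)$ for all $\epsilon\in(0,1]$, and $\cF$ is non-embeddable.
\item[\rm(b)] Given $1=b_1\ge b_2\ge\cdots\to0$ with $nb_n^2$ nondecreasing and $\sum_nb_n^2/\sqrt n=\infty$: $R_T\le CTb_T$ for all $T$, and $\cF$ is non-embeddable. This includes $R_T\le CT^{3/4}$.
\item[\rm(c)] Given $0<p<2$ and $\alpha=\frac{1+p}{2+p}$: $\edim(\cF,\epsilon)=O(\epsilon^{-p})$, $R_T=O(T^\alpha)$, and every kernel with $\cF\subseteq\cB_K$ has $\gamma_T(1;K)\ge cT^{p/2}=cT^{\frac{2\alpha-1}{2-2\alpha}}$ for $T\ge4$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sparse}
Let $N\ge2$ and $a\in(0,1]$. There are action sets $\cX_0\subseteq\cX\subseteq[-1,1]^N$ such that the class $\cF=\{\langle\theta,\cdot\rangle:\|\theta\|_1\le1\}$ on $\cX$ has the following properties.
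\begin{enumerate}
\item[\rm(a)] $R_T\le C\sqrt a\,T^{3/4}\log(NT)$ for all $T$.
\item[\rm(b)] $\edim(\cF,a)\ge N$, and $\gamma_T(\lambda;K)\ge\min\{T,N\}\log(1+a^2/\lambda)$ whenever $\cF\subseteq\cB_K$.
\item[\rm(c)] If $N\ge2T$ and every round is restricted to $\cX_0$, every algorithm has worst-case regret at least $aT/2$.
\end{enumerate}
\end{theorem}

Thus the second term of \eqref{eq:lower} is needed. Moreover, take $a=k/\sqrt T$ and $N=2T$, where $1\le k\le\sqrt T$. Then $R_T=\widetilde O(\sqrt{kT})$, while restricted action sets force regret $k\sqrt T/2$. So in the setting of Theorem~\ref{thm:ucb} with restricted action sets, no algorithm avoids the square.

\begin{remark}[The conjecture]\label{rem:conj}
The conjecture in \cite{HKLL21} is stated informally. The eluder regret bounds discussed there \cite{RV13,WSY20} are at least of order $\sqrt{T\,\edim(\cF,1/T)}$. If such a bound is $o(T)$, then $\edim(\cF,\epsilon)=O(1/\epsilon)$, and Theorem~\ref{thm:eluder} puts $\cF$ in an RKHS ball with $\gamma_T(1;K)=\widetilde O(\sqrt T)$. So the conjecture holds for these bounds. If one may also tune the scale of the eluder dimension, exact containment can fail. Indeed, the class of Theorem~\ref{thm:tree}(a) with $h(\epsilon)=\epsilon^{-2}$ has sublinear regret by Theorem~\ref{thm:equiv}(c). Approximate containment, as in Theorem~\ref{thm:equiv}(b), still holds.
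\end{remark}

\begin{remark}
Symmetry is needed when the hypothesis is a regret bound. The nondecreasing functions from $\{1,\dots,N\}$ to $[-1,1]$ form a convex class with zero regret and $\edim(\cF,1/2)\ge N$.
\end{remark}

\subsection{Proofs of the main theorems}

We derive Theorems~\ref{thm:equiv}--\ref{thm:regret} from a few lemmas. The lemmas, and Theorems~\ref{thm:tree} and~\ref{thm:sparse}, are proved in the appendix.

First we extract a distribution from an algorithm by running it on the zero function. A member of $\cF$ that is small under this distribution must be small everywhere. This is a noisy form of the classical link between optimization and uniform approximation on symmetric convex classes \cite{Nov88}.

\begin{lemma}\label{lem:design}
Assume that $\cF$ is symmetric. For every $n\ge1$ there is a distribution $\pi$ on $\cX$ such that every $f\in\cF$ with $n\|f\|_\pi^2\le1$ has $\|f\|_\infty\le20\rho_n$.
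\end{lemma}

Under convexity, an implication of this type is witnessed by a linear predictor. This use of the Hahn--Banach theorem is standard in optimal recovery; see \cite{Don94}.

\begin{lemma}\label{lem:hb}
Let $\cG\subseteq\R^\cX$ be symmetric and convex, let $\Lambda$ be a linear map from its span to a Hilbert space, and let $x\in\cX$. Assume that $|g(x)|\le\delta$ for all $g\in\cG$ with $\|\Lambda g\|\le1$. Then there is $v$ with $\|v\|\le\delta$ such that $|g(x)-\langle v,\Lambda g\rangle|\le\delta$ for all $g\in\cG$.
\end{lemma}

\begin{lemma}\label{lem:basis}
Assume that $\cF$ is convex and $\edim(\cF,\epsilon)\le k$. For every nonempty $\cX'\subseteq\cX$ there are $z_1,\dots,z_k\in\cX'$ and vectors $v_x\in\R^k$ with $\|v_x\|_2\le1$, such that
\[
\Big|g(x)-\sum_{i=1}^kv_{x,i}\,g(z_i)\Big|\le\epsilon\qquad\text{for all }g\in\cF-\cF\text{ and }x\in\cX'.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
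\emph{Part (b).} Let $\delta=20\rho_T$ and $D=T\delta^2$, so that $400\le D\le800(1+Tr_T^2)$. Take $\pi$ from Lemma~\ref{lem:design} with $n=T$. Apply Lemma~\ref{lem:hb} with $\Lambda f=\sqrt Tf\in L_2(\pi)$. For each $x$ we get $v_x\in L_2(\pi)$ with
\begin{equation}\label{eq:repr}
\|v_x\|_\pi^2\le D,\qquad|f(x)-\langle v_x,f\rangle_\pi|\le\delta\quad\text{for all }f\in\cF.
\end{equation}

We claim that $\cF$ is close in $L_2(\pi)$ to a subspace of dimension at most $4D$. Define an operator $W$ on $L_2(\pi)$ by $(Wg)(x)=\langle v_x,g\rangle_\pi$. Its squared Hilbert--Schmidt norm is $\sum_x\pi(x)\|v_x\|_\pi^2\le D$. So at most $4D$ of its singular values exceed $1/2$, and $W=W_1+W_0$ with $\operatorname{rank}W_1\le4D$ and $\|W_0\|\le1/2$. For $f\in\cF$ we have
\[
f=(I-W_0)^{-1}W_1f+(I-W_0)^{-1}(f-Wf).
\]
The last term has norm at most $2\delta$, by \eqref{eq:repr}. Let $\Pi$ be the orthogonal projection onto the range of $(I-W_0)^{-1}W_1$. Then $\operatorname{rank}\Pi\le4D$ and $\|(I-\Pi)f\|_\pi\le2\delta$, which is the claim.

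Now define
\[
\phi(x)=\sqrt2\,\big(\Pi v_x+2\delta(I-\Pi)v_x\big),\qquad
\theta_f=\frac1{\sqrt2}\Big(\Pi f+\frac{(I-\Pi)f}{2\delta}\Big).
\]
Then $\|\theta_f\|_\pi\le1$ and $\langle\theta_f,\phi(x)\rangle_\pi=\langle v_x,f\rangle_\pi$. Let $K$ be the kernel of $\phi$. By \eqref{eq:repr}, every $f\in\cF$ is uniformly within $\delta=\sqrt{D/T}$ of a member of $\cB_K$.

The Gram matrix of any $T$ points is a sum $G_1+G_0$ of positive semidefinite matrices, where $\operatorname{rank}G_1\le4D$, $\tr G_1\le2TD$ and $\tr G_0\le8\delta^2TD=8D^2$. As in \cite{VKP21,JAT26},
\[
\log\det\Big(I+\frac{G_1+G_0}{D}\Big)\le\log\det\Big(I+\frac{G_1}D\Big)+\frac{\tr G_0}D\le4D\log(1+2T)+8D.
\]
Let $k$ be the right side rounded up. Since $k\ge D$, the kernel $K$ is a $k$-kernel.

\emph{Part (a).} We adapt the increment argument of \cite{HKLL21}. Let $k=\sG_T$, let $\phi$ be the feature map of a $k$-kernel $K$, and let $m=16k$. Suppose that $\edim(\cF,m/\sqrt T)>m$. Then there are $\epsilon'\ge m/\sqrt T$, points $x_1,\dots,x_m$ and $g_i\in\cF-\cF$ with $g_i(x_i)>\epsilon'$ and $\sum_{j<i}g_i(x_j)^2\le\epsilon'^2$. As $\epsilon'<2$, we have $m<2\sqrt T\le T$.

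Each $g_i$ is uniformly within $2\sqrt{k/T}\le\epsilon'/(2\sqrt m)$ of some $\langle\theta_i,\phi\rangle$ with $\|\theta_i\|\le2$. Hence
\[
\langle\theta_i,\phi(x_i)\rangle\ge\epsilon'/2,\qquad\sum_{j<i}\langle\theta_i,\phi(x_j)\rangle^2\le9\epsilon'^2/4.
\]
Let $n=\lfloor T/m\rfloor$ and $V_i=kI+n\sum_{j<i}\phi(x_j)\phi(x_j)^\top$. Since $n\epsilon'^2\ge m/2=8k$, we get $\|\theta_i\|_{V_i}^2\le4k+9n\epsilon'^2/4\le11n\epsilon'^2/4$. By Cauchy--Schwarz, $n\|\phi(x_i)\|_{V_i^{-1}}^2\ge1/11$. Repeat each $x_i$ exactly $n$ times. The matrix determinant lemma gives $\gamma_T(k;K)\ge16k\log(12/11)>k$, a contradiction.

\emph{Part (c).} Let $k=\sE_T$ and $\epsilon=k/\sqrt T$. We use phased elimination, starting from the active set $\cX$. In phase $l=0,1,\dots$, apply Lemma~\ref{lem:basis} to the active set and play each $z_i$ exactly $2^l$ times. With $\bar y_i$ the average reward, set $\hat f(x)=\sum_iv_{x,i}\bar y_i$ and $w_l=\epsilon+\sqrt{8k2^{-l}\log T}$. Keep the active $x$ with $\hat f(x)\ge\sup\hat f-3w_l$.

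With probability at least $1-2T^{-3}$, we have $|\bar y_i-f(z_i)|\le\sqrt{8\cdot2^{-l}\log T}$ for all $i$ in all completed phases. Since $\cF\subseteq\cF-\cF$, we then have $|\hat f-f|\le w_l$ on the whole active set. So elimination preserves the supremum of $f$, and each survivor is $5w_l$-optimal. Phase $0$ costs at most $2k$. Phase $l\ge1$ lasts at most $k2^l$ rounds, and it starts only if $k2^{l-1}\le T$. The regret is therefore at most
\[
2k+5\epsilon T+C\sum_{l:\,k2^{l-1}\le T}k^{3/2}\sqrt{2^l\log T}\le Ck\sqrt{T\log T}.\qedhere
\]
\end{proof}

The next lemma combines the analysis of GP-UCB under misspecification \cite{BK21} with a large regularizer, as in \cite{WWR23}. Together with Theorem~\ref{thm:equiv}(b) and $r_T\le R_T/T$, it proves Theorem~\ref{thm:ucb}.

\begin{lemma}\label{lem:ucb}
With a $k$-kernel, regularizer $k$ and confidence width $3\sqrt k+\sqrt{2\log T}$, GP-UCB has expected regret at most $C(k\sqrt T+\sqrt{kT\log T})$, for any adaptively chosen sets $\cX_t$.
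\end{lemma}

For exact containment, we compare the ellipsoids inside $\cF$ with the ellipsoids around it. Let $\nu$ and $\mu$ be finitely supported distributions on $\cF$ and $\cX$. Let $s_1\ge s_2\ge\cdots$ be the singular values of the matrix $\big(\sqrt{\mu(x)\nu(f)}\,f(x)\big)_{x,f}$, padded with zeros. Then $\sum_is_i^2\le1$. Define
\[
\tau_m=\sup_{\nu,\mu}\ \sum_{i>m}s_i,\qquad m=0,1,\dots
\]
By the Eckart--Young theorem,
\begin{equation}\label{eq:ey}
\text{if $\cF$ is within $\Delta$ of an $m$-dimensional subspace of $L_2(\mu)$, then }\sum_{i>m}s_i^2\le\Delta^2.
\end{equation}

The following lemma produces an outer ellipsoid. It is a log-determinant analogue of the duality between the $\gamma_2$ factorization norm and weighted trace norms \cite{LSS08}. Hilbert spaces have been built from approximation rates before, for summing operators \cite{Pie87} and for sampling under a fixed measure \cite{DKU23}. Here we need one kernel whose information gain is small under all designs.

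\begin{lemma}\label{lem:outer}
For any class with $\tau_0<\infty$, there is a kernel $K$ with $\cF\subseteq\cB_K$, $\sup_xK(x,x)\le20\tau_0^2$, and
\[
\gamma_T(\lambda;K)\le C\inf_{m\ge0}\big\{m\log(1+\beta)+\beta\tau_m^2\big\}\qquad\text{for all }T\ge\lambda.
\]
If $\tau_m\to0$, it can be chosen so that also $\gamma_T(\lambda;K)=o(T)$ for each $\lambda$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:eluder}]
Fix $f_0\in\cF$ and apply Lemma~\ref{lem:basis} to $g=f-f_0$. Every $f\in\cF$ is uniformly within $\epsilon$ of the span of $f_0$ and the functions $x\mapsto v_{x,i}$. So $\sum_{i>d(\epsilon)}s_i^2\le\epsilon^2$ for all $\epsilon$, by \eqref{eq:ey}. Let $\epsilon_j=2^{-j}\epsilon$. Cauchy--Schwarz on the blocks $d(\epsilon_j)<i\le d(\epsilon_{j+1})$ gives
\[
\tau_{d(\epsilon)}\le\sum_{j\ge0}\epsilon_j\sqrt{d(\epsilon_{j+1})}\le4\sum_{j\ge0}\int_{\epsilon_{j+2}}^{\epsilon_{j+1}}\sqrt{d(u)}\,du\le4J(\epsilon).
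\]
Hence $\tau_m\to0$ and $\tau_0\le\sqrt{d(1)}+4J(1)\le5J(1)$. Now apply Lemma~\ref{lem:outer}.
\end{proof}

A regret bound controls the effective dimension of every inner ellipsoid. For cumulative regret, a bound of this kind is the main theorem of \cite{MS26}. We derive a version for simple regret from Lemma~\ref{lem:design}.

\begin{lemma}\label{lem:inner}
Assume that $\cF$ is symmetric, and that $\psi:\cX\to\R^m$ has $\langle\theta,\psi\rangle\in\cF$ whenever $\|\theta\|_2\le1$. For any distribution $\mu$ and any $n\ge1$, the eigenvalues $\sigma_i$ of $\E_\mu\psi\psi^\top$ satisfy
\[
\sum_i\frac{n\sigma_i}{1+n\sigma_i}\le800\,n\rho_n^2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Fix $\nu$ and $\mu$, and let $\psi(x)=(\sqrt{\nu(f)}f(x))_f$. If $\|\theta\|_2\le1$, then $\sum_f|\theta_f|\sqrt{\nu(f)}\le1$, so $\langle\theta,\psi\rangle\in\cF$. Thus Lemma~\ref{lem:inner} applies with $\sigma_i=s_i^2$.

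It follows that at most $m=\lfloor1600n\rho_n^2\rfloor$ of the $s_i$ exceed $n^{-1/2}$. For $0<s\le n^{-1/2}$ we have
\[
\sum_{j\ge n}j^{-3/2}\,\frac{js^2}{1+js^2}\ \ge\ \frac12\sum_{j\ge\lceil s^{-2}\rceil}j^{-3/2}\ \ge\ \lceil s^{-2}\rceil^{-1/2}\ \ge\ \frac s{\sqrt2}.
\]
Sum this over the $s_i\le n^{-1/2}$, and use Lemma~\ref{lem:inner} at each $j$. These $s_i$ add up to at most $800\sqrt2\,S_n$. So $\tau_m\le CS_n$, and $S_n\to0$. Since every $s_i\le1$, the case $n=1$ also gives $\tau_0\le CS_1$. Now apply Lemma~\ref{lem:outer}.
\end{proof}

\section{Case Study: Classes That Are Not Convex}

We now give three settings in which a kernel exists although $\cF$ is not assumed convex.

\paragraph{Reinforcement learning under completeness.} Consider an episodic MDP with horizon $H$, transitions $P_h$ and rewards $\bar r_h\in[0,1]$, and let $\cX$ be the set of state-action pairs. The completeness assumption of \cite{WSY20} requires a class $\mathcal Q\subseteq\R^\cX$ to contain $\bar r_h+P_hV$ for every state function $V$ with values in $[0,H]$. The kernel setting of \cite{YJW20} is the case where $\mathcal Q$ is an RKHS ball. Huang et al.\ \cite{HKLL21} compared the two regret bounds in that case. In fact, the general assumption describes no further MDPs when the eluder integral converges.

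\begin{corollary}
Assume that completeness holds for an arbitrary class $\mathcal Q$ with $\int_0^1\sqrt{\edim(\mathcal Q,\epsilon)}\,d\epsilon<\infty$. Then completeness holds at level $h$ for $(H+1)\cB_{K_h}$, where $K_h$ is a bounded kernel with sublinear information gain. If $\edim(\mathcal Q,\epsilon)\le d\log(e/\epsilon)$ on $(0,1]$ with $d\ge1$, then $\gamma_T(1;K_h)=O(d\log^2T)$.
\end{corollary}
\begin{proof}
The functions $(\bar r_h+P_hV)/(H+1)$ form a convex subset of $[0,1]^\cX$. Its $\epsilon$-eluder dimension is at most $\edim(\mathcal Q,(H+1)\epsilon)\le\edim(\mathcal Q,\epsilon)$. Apply Theorem~\ref{thm:eluder}.
\end{proof}
The kernel may depend on the MDP. A nonconvex class can therefore still help, by sparing the learner from knowing the kernel.

\paragraph{Adversarial bandits.} Suppose that an adversary fixes $f_1,\dots,f_T\in\cF$, and that the learner observes a reward in $\{-1,1\}$ with mean $f_t(x_t)$. Let $R_T^{\mathrm{adv}}$ be the minimax value of $\sup_x\sum_tf_t(x)-\E\sum_tf_t(x_t)$. As in \cite{FRSS22}, the adversary can simulate the convex hull.

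\begin{corollary}
For every symmetric class, Theorem~\ref{thm:equiv}(a,b) and Theorem~\ref{thm:regret} hold with $R_T^{\mathrm{adv}}/T$ in place of $r_T$. In particular, if $R_T^{\mathrm{adv}}=O(T^\alpha)$ with $\alpha<3/4$, then $\cF$ lies in an RKHS ball with sublinear information gain.
\end{corollary}
\begin{proof}
Drawing the $f_t$ independently from a finite mixture gives the stochastic bandit over $\operatorname{conv}\cF$ with binary rewards. Its minimax simple regret is therefore at most $R_T^{\mathrm{adv}}/T$. Lemma~\ref{lem:design} holds for binary rewards with $40$ in place of $20$, as noted after its proof. Regret enters the proofs of the stated results only through that lemma. Apply them to $\operatorname{conv}\cF$. A kernel for $\operatorname{conv}\cF$ is also one for $\cF$, and the proof of Theorem~\ref{thm:equiv}(a) does not use convexity.
\end{proof}

\paragraph{Approximate sparsity and low rank.} For $0<q\le1$, call $\cF$ \emph{absolutely $q$-convex} if $\sum_i\theta_if_i\in\cF$ for all finite sums with $f_i\in\cF$ and $\sum_i|\theta_i|^q\le1$. Linear models over $\ell_q$ balls and Schatten-$q$ balls are examples.

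\begin{corollary}
Assume that $\cF$ is absolutely $q$-convex, and that $R_T\le AT^\alpha$ for all $T$, where $A\ge1$ and $1/2\le\alpha<1/2+q/4$. Then $\cF\subseteq\cB_K$ for a kernel with $\gamma_T(1;K)\le C'T^{1-c'}$, where $C',c'>0$ depend only on $A$, $\alpha$ and $q$.
\end{corollary}
\begin{proof}
Fix $\mu$. For $l\ge1$, let $n=2^l$, $m=m_l=\lceil CA^2\,l\,n^{2\alpha-1}\rceil$ and $\Delta_l=m^{1/q-1/2}/\sqrt n$. Suppose that there are $f_1,\dots,f_m\in\cF$, each at $L_2(\mu)$ distance at least $\Delta_l$ from the span of the earlier ones.

By H\"older's inequality, Lemma~\ref{lem:inner} applies to $\psi=m^{1/2-1/q}(f_1,\dots,f_m)$. Here $\sigma_i\le1$, and the Gram determinant gives $\prod_i(n\sigma_i)\ge1$. We use $1+u\ge2\sqrt u$, and $\log(1+u)\le(1+\log(1+n))\frac u{1+u}$ for $0\le u\le n$, to get
\[
m\log2\le\sum_i\log(1+n\sigma_i)\le800\,n\rho_n^2\,(1+\log(1+n)).
\]
Since $\rho_n\le2An^{\alpha-1}$, this is false for large $C$. So greedy selection stops before $m$ steps, and \eqref{eq:ey} gives $\sum_{i>m_l}s_i^2\le\Delta_l^2$.

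Therefore $\tau_{m_l}\le\sum_{j\ge l}\sqrt{m_{j+1}}\,\Delta_j\le C\sum_{j\ge l}m_j^{1/q}2^{-j/2}$. This decays geometrically in $l$, because $2\alpha-1<q/2$. Apply Lemma~\ref{lem:outer} with $m=m_l$ and $2^l$ of order $\beta$.
\end{proof}

\section{Conclusion}

On symmetric convex classes, small eluder dimension and small information gain are consequences of low regret, whichever algorithm attains it. Below the rate $T^{3/4}$, a complexity measure for these classes can improve on them only polynomially. At that rate, sparsity can give an exponential improvement. Two questions are left open. Our kernels come from duality arguments, and we do not know when they can be computed efficiently. We also do not know whether the threshold $1/2+q/4$ is sharp for $q<1$.

\appendix
\section{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Take an $n$-round algorithm with worst-case simple regret at most $\rho_n$. Let $P_f$ be the law of its run on $f$. Under $P_0$, let $\pi_1$ be the average of the laws of $x_1,\dots,x_n$, and let $\pi_2$ be the law of $\hat x$. Set $\pi=(\pi_1+\pi_2)/2$.

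Let $f\in\cF$ satisfy $n\|f\|_\pi^2\le1$, and let $M=\|f\|_\infty$. By symmetry we may assume $\sup f=M$. We may also assume $M\ge10/\sqrt n$, since otherwise $M\le10\rho_n$. The chain rule and Markov's inequality give
\[
\mathrm{KL}(P_0\,\|\,P_f)=\frac n2\|f\|_{\pi_1}^2\le1,\qquad
P_0\big(f(\hat x)>M/2\big)\le\frac{4\|f\|_{\pi_2}^2}{M^2}\le\frac8{nM^2}\le0.08.
\]
The Bretagnolle--Huber inequality \cite[Theorem 14.2]{LS20} states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. Hence $P_f(f(\hat x)\le M/2)\ge\frac1{2e}-0.08\ge0.1$. The simple regret on $f$ is thus at least $M/20$, so $M\le20\rho_n$.
\end{proof}

For rewards in $\{-1,1\}$ and a symmetric convex class, compare $P_0$ with $P_{f/2}$ instead. The divergence of one observation is $-\frac12\log(1-f(x)^2/4)\le f(x)^2/2$. The same argument gives simple regret at least $M/40$ on $f/2$.

\begin{proof}[Proof of Lemma~\ref{lem:hb}]
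Let $\cH$ be the Hilbert space, and let $\|\cdot\|_\cG$ be the Minkowski seminorm of $\cG$ on its span $E$. If $u>\max\{\|g\|_\cG,\|\Lambda g\|\}$, the hypothesis applies to $g/u$. Hence $|g(x)|\le\delta\|g\|_\cG+\delta\|\Lambda g\|$ on $E$.

So the functional $(g,\Lambda g)\mapsto g(x)$, defined on the graph of $\Lambda$, is dominated by the seminorm $(g,h)\mapsto\delta\|g\|_\cG+\delta\|h\|$ on $E\times\cH$. By Hahn--Banach it has a dominated extension. This extension has the form $(g,h)\mapsto\ell(g)+\langle v,h\rangle$, with $|\ell(g)|\le\delta\|g\|_\cG$ and $\|v\|\le\delta$. For $g\in\cG$ we get $|g(x)-\langle v,\Lambda g\rangle|=|\ell(g)|\le\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basis}]
Take a longest sequence $z_1,\dots,z_m$ in $\cX'$ in which each point is $\epsilon$-independent of the earlier ones. Then $m\le k$. The set $\cG=\cF-\cF$ is symmetric and convex. By maximality, each $g\in\cG$ with $\sum_ig(z_i)^2\le\epsilon^2$ has $|g|\le\epsilon$ on $\cX'$. Apply Lemma~\ref{lem:hb} at each $x\in\cX'$ with $\Lambda g=(g(z_i)/\epsilon)_{i\le m}$ and $\delta=\epsilon$, and set $v_x=v/\epsilon$. If $m<k$, add arbitrary points of $\cX'$, possibly repeated, with zero coefficients.
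\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ucb}]
Write $f=\langle\theta,\phi\rangle+g$ with $\|\theta\|\le1$ and $\|g\|_\infty\le\delta=\sqrt{k/T}$. Let $y_t$ be the rewards, and set
\[
\phi_t=\phi(x_t),\qquad V_t=kI+\sum_{i<t}\phi_i\phi_i^\top,\qquad\hat\theta_t=V_t^{-1}\sum_{i<t}y_i\phi_i,\qquad\chi=3\sqrt k+\sqrt{2\log T}.
\]
GP-UCB maximizes $\langle\hat\theta_t,\phi(x)\rangle+\chi\|\phi(x)\|_{V_t^{-1}}$ over $\cX_t$, to within $1/T$. We have
\[
\|\hat\theta_t-\theta\|_{V_t}\le\Big\|\sum_{i<t}\xi_i\phi_i\Big\|_{V_t^{-1}}+\Big\|\sum_{i<t}g(x_i)\phi_i\Big\|_{V_t^{-1}}+k\|\theta\|_{V_t^{-1}}.
\]
We use Abbasi-Yadkori's self-normalized inequality in separable Hilbert spaces \cite[Theorem 1]{WWR23}. It states that, with probability at least $1-1/T$, the square of the first term is at most $\log\det(V_t/k)+2\log T$ for all $t$. For $t\le T$ this is at most $k+2\log T$. The second term is at most $(\sum_{i<t}g(x_i)^2)^{1/2}\le\sqrt k$, and the third is at most $\sqrt k$. So $\|\hat\theta_t-\theta\|_{V_t}\le\chi$.

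On this event the regret of round $t$ is at most $2\delta+1/T+2\chi\min\{1,\|\phi_t\|_{V_t^{-1}}\}$, where we also used that it is at most $2$. Moreover,
\[
\sum_{t\le T}\min\{1,\|\phi_t\|_{V_t^{-1}}^2\}\le2\sum_{t\le T}\log(1+\|\phi_t\|_{V_t^{-1}}^2)\le2\gamma_T(k;K)\le2k.
\]
By Cauchy--Schwarz, the expected regret is at most $2\sqrt{kT}+2\chi\sqrt{2kT}+3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:outer}]
If $\tau_0=0$, take $K=0$. Otherwise, for $y>0$ define
\[
\Psi(y)=\inf_{m\ge0}\{m\log(1+2y)+2y\tau_m^2\},\qquad
\Gamma(y;K)=\sup_\mu\log\det(I+y\,\E_\mu\phi\phi^\top),
\]
where $\mu$ ranges over finitely supported distributions. Taking $\mu$ to be an empirical measure shows that $\gamma_T(\lambda;K)\le\Gamma(T/\lambda;K)$. In Steps 1--3 we fix $y$ and find a kernel $K^y$ with $\cF\subseteq\cB_{K^y}$ and $\Gamma(y;K^y)\le\Psi(y)$.

\emph{Step 1: one pair $(\nu,\mu)$.} Let $i$ range over $1,\dots,|\operatorname{supp}\mu|$. We claim that
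\begin{equation}\label{eq:weights}
\inf\Big\{\sum_i\log(1+ys_i^2/w_i):\ w_i>0,\ \sum_iw_i\le1\Big\}\le\Psi(y).
\end{equation}
Indices with $s_i=0$ contribute nothing and can be given arbitrarily small weight. For the others, take $w_i=1/(2m)$ if $i\le m$, and $w_i=s_i/(2\tau_m)$ if $i>m$. The first group contributes at most $m\log(1+2y)$, by Jensen's inequality and $\sum_is_i^2\le1$. The second contributes at most $2y\tau_m\sum_{i>m}s_i\le2y\tau_m^2$.

\emph{Step 2: minimax.} Fix nonempty finite sets $\cX'\subseteq\cX$ and $\cF'\subseteq\cF$, and view functions as vectors in $\R^{\cX'}$. We optimize over the \emph{inverse} $Q\succ0$ of the kernel matrix. For a distribution $\mu$ on $\cX'$, let $M=\operatorname{diag}(\mu)$ and
\begin{align*}
h(Q,\mu)&=\log\det(I+yM^{1/2}Q^{-1}M^{1/2})\\
&=\log\det(Q+yM)-\log\det Q=\int_0^y\tr\big(M(Q+uM)^{-1}\big)\,du.
\end{align*}
The second form shows that $h$ is concave in $\mu$. The third shows that it is convex in $Q$, because matrix inversion is operator convex.

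Write a distribution on the disjoint union of $\cF'$ and $\cX'$ as $p=(\omega\nu,(1-\omega)\mu)$, and let
\[
\mathcal L(Q,p)=\omega\big(\E_\nu f^\top Qf-1\big)+(1-\omega)\big(h(Q,\mu)-\Psi(y)\big).
\]
This is convex and continuous in $Q$. It is concave and continuous in $p$, since the first term is linear in $p$ and the second is the perspective of a bounded concave function.

Fix $p$. On the support of $\mu$, the matrix $M^{1/2}(\E_\nu ff^\top)M^{1/2}$ has eigenvalues $s_i^2$, with orthonormal eigenvectors $u_i$. Given weights $w$ as in \eqref{eq:weights} and $\zeta>0$, let $Q$ be block diagonal. On the support of $\mu$ it equals
\[
M^{1/2}\Big(\sum_i\frac{w_i}{s_i^2+\zeta}\,u_iu_i^\top\Big)M^{1/2},
\]
and on the other coordinates it equals $\zeta I$. Then
\[
\E_\nu f^\top Qf\le1+\zeta|\cX'|,\qquad h(Q,\mu)=\sum_i\log\big(1+y(s_i^2+\zeta)/w_i\big).
\]
Letting $\zeta\to0$ and using \eqref{eq:weights} gives $\inf_Q\mathcal L(Q,p)\le0$.

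The set of distributions $p$ is compact, so Sion's minimax theorem gives $\inf_Q\max_p\mathcal L\le0$. Thus, for each $\eta\in(0,1]$, some $Q$ satisfies $f^\top Qf\le1+\eta$ for all $f\in\cF'$, and $h(Q,\mu)\le\Psi(y)+\eta$ for all $\mu$.

\emph{Step 3: compactness.} Extend $K=Q^{-1}$ by zero to $\cX\times\cX$. On $\cX'$ we have $(1+\eta)K\succeq ff^\top$ for $f\in\cF'$. Taking $\mu$ to be a point mass gives $K(x,x)\le e^{\Psi(y)+1}/y$, so all these kernels are uniformly bounded. Let $\cX'$ and $\cF'$ increase and let $\eta\to0$. By Tychonoff's theorem, a subnet converges pointwise to a kernel $K^y$. Each constraint involves finitely many entries, so it passes to the limit. Hence $\Gamma(y;K^y)\le\Psi(y)$, and $K^y\succeq ff^\top$ on every finite set for every $f\in\cF$. The last property is equivalent to $f\in\cB_{K^y}$ \cite{Aro50}.

\emph{Step 4: all horizons.} Take countably many pairs $(y_j,c_j)$ of positive numbers with $\sum_jc_j\le1$. Let $\|\cdot\|_j$ be the RKHS norm of $K^{y_j}$. The functions with $\sum_jc_j\|f\|_j^2<\infty$ form a Hilbert space with continuous evaluations. Let $K$ be its kernel. Then $\cF\subseteq\cB_K\subseteq c_j^{-1/2}\cB_{K^{y_j}}$, so $K\preceq K^{y_j}/c_j$. Therefore
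\[
\Gamma(c_jy_j;K)\le\Psi(y_j)\qquad\text{for all }j.
\]
We use three groups of pairs, each of total weight at most $1/3$.
\begin{itemize}
\item The pair $(\tau_0^{-2},1/3)$. Since $\Psi(\tau_0^{-2})\le2$, point masses give $K(x,x)\le3(e^2-1)\tau_0^2\le20\tau_0^2$.
\item The pairs with $c_j=1/(6j^2)$ and $y_j=2^j/c_j$, for $j\ge1$. For $T\ge\lambda$, take the least $j\ge1$ with $2^j\ge T/\lambda$. Then $y_j\le C\beta$, so $\gamma_T(\lambda;K)\le\Psi(C\beta)$. This is the stated bound.
\item If $\tau_m\to0$, then $\Psi(y)=o(y)$. In that case we add pairs with $c_j=1/(6j^2)$ and $y_j$ so large that $\Psi(y_j)\le c_jy_j/j$. The ratio $\Gamma(y;K)/y$ is nonincreasing in $y$, and it is at most $1/j$ at $y=c_jy_j$. So it tends to zero.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inner}]
Take $\pi$ from Lemma~\ref{lem:design}, and let $V=I+n\,\E_\pi\psi\psi^\top$. If $\|\theta\|_V\le1$, then $f=\langle\theta,\psi\rangle$ lies in $\cF$ and has $n\|f\|_\pi^2\le1$. Maximizing $f(x)$ over such $\theta$ gives $\|\psi(x)\|_{V^{-1}}\le20\rho_n$ for every $x$.

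Let $\Sigma=\E_\pi\psi\psi^\top+\E_\mu\psi\psi^\top$. Then $\Sigma\succeq\E_\mu\psi\psi^\top$ and $I+n\Sigma\succeq V$. Hence
\[
\sum_i\frac{n\sigma_i}{1+n\sigma_i}\le\tr\big(n\Sigma(I+n\Sigma)^{-1}\big)\le n\tr(\Sigma V^{-1})\le800\,n\rho_n^2.\qedhere
\]
\end{proof}

\section{Proofs of the sharpness theorems}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
We use a dyadic analogue of the H\"older classes studied in \cite{SS23}. Let $m_1\le m_2\le\cdots$ be powers of two, and let $\cX$ be the dyadic rationals in $[0,1)$. The \emph{cells of level $j$} are the $m_j$ consecutive intervals of length $1/m_j$. Define
\[
\cF=\Big\{\sum_{j\ge1}2^{-j}g_j:\ g_j:\cX\to[-1,1]\text{ is constant on each cell of level }j\Big\}.
\]
We first prove four facts about this class.

\emph{(i) $\edim(\cF,\epsilon)\le4m_j$ for $\epsilon\ge2^{3-j}$.} Each $g\in\cF-\cF$ varies by at most $2^{2-j}\le\epsilon/2$ on a cell of level $j$. So $g(x)>\epsilon'\ge\epsilon$ forces $g>\epsilon'/2$ on the cell of $x$. A point with four predecessors in its cell is therefore not $\epsilon'$-independent of them.

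\emph{(ii) $R_T\le C(2^{-j}T+\sqrt{m_jT})$.} Keep one action in each cell of level $j$. This loses at most $2^{1-j}$ per round. The minimax regret with $m$ arms and means in $[-1,1]$ is at most $C\sqrt{mT}$ \cite[Theorem 9.1]{LS20}.

\emph{(iii) If $\sum_j2^{-j}\sqrt{m_j}=\infty$, then $\cF$ is non-embeddable.} Fix $n$, and let $\mu$ be uniform on the left endpoints of the cells of level $n$. Under $\nu$, let $g_1,\dots,g_n$ take independent uniform signs on their cells, and let the other $g_j$ vanish. The $s_i^2$ are then the eigenvalues of $\sum_{j\le n}4^{-j}m_j^{-1}\Pi_j$, where $\Pi_j$ is the projection of rank $m_j$ that averages over the cells of level $j$. So $s_i\ge2^{-j}/\sqrt{m_j}$ for $i\le m_j$. With $m_0=0$,
\[
\sum_is_i\ge\sum_{j\le n}2^{-j}\frac{m_j-m_{j-1}}{\sqrt{m_j}}\ge\sum_{j\le n}2^{-j}\big(\sqrt{m_j}-\sqrt{m_{j-1}}\big)\ge\frac12\sum_{j\le n}2^{-j}\sqrt{m_j}.
\]
Now suppose that $\cF\subseteq\cB_K$ and $K(x,x)\le\kappa^2$. The matrix defining the $s_i$ has entries $\langle\sqrt{\mu(x)}\phi(x),\sqrt{\nu(f)}\theta_f\rangle$. It is a product of two operators with Hilbert--Schmidt norms at most $\kappa$ and $1$. So $\sum_is_i\le\kappa$ for every $n$, a contradiction.

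\emph{(iv) If $\cF\subseteq\cB_K$ and $m_j\le T$, then $\gamma_T(1;K)\ge m_j\log(1+4^{-j}T/2)$.} Let $G$ be the Gram matrix of one point from each cell of level $j$. Every $v\in\{\pm2^{-j}\}^{m_j}$ is the restriction of a member of $\cF$. So $G$ is invertible and $v^\top G^{-1}v\le1$. Averaging over $v$ gives $\tr G^{-1}\le4^j$. Repeat each point $n=\lfloor T/m_j\rfloor$ times. The function $u\mapsto\log(1+n/u)$ is convex and decreasing. Jensen's inequality over the eigenvalues of $G^{-1}$ gives $\log\det(I+nG)\ge m_j\log(1+nm_j4^{-j})$, and $nm_j\ge T/2$.

\emph{Part (a).} Let $m_j=1$ for $j\le3$. For $j\ge4$, let $m_j$ be the largest power of two not exceeding $h(2^{4-j})$. Apply (i) with $2^{3-j}\le\epsilon<2^{4-j}$. The series in (iii) diverges because the integral does.

\emph{Part (b).} Let $n_j=\min\{n:b_n\le2^{-j}\}\ge2$, and let $m_j$ be the largest power of two not exceeding $n_jb_{n_j}^2$. If $n_j\le T<n_{j+1}$, then $2^{-j}<2b_T$ and $m_j\le Tb_T^2$, so (ii) gives $R_T\le CTb_T$. If $T<n_1$, then $R_T\le2T\le4Tb_T$. Next, $2m_j\ge(n_j-1)b_{n_j-1}^2\ge4^{-j}n_j/2$. Therefore
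\[
\sum_n\frac{b_n^2}{\sqrt n}\le\sum_{j\ge1}4^{1-j}\cdot2\sqrt{n_j}\le16\sum_{j\ge1}2^{-j}\sqrt{m_j},
\]
and (iii) applies.

\emph{Part (c).} Let $m_j=2^{\lfloor pj\rfloor}$. Use (i), then (ii) with $2^j$ of order $T^{1/(2+p)}$, and (iv) with $j=\lfloor\log_4T\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Informative actions are known to help in sparse bandits \cite{HLW20}. We place such actions at every scale. For each $j\ge1$, choose a list $Z_j$ of at most $C4^j\log N$ vectors in $\{\pm1\}^N$, such that the average of $z_iz_{i'}$ over $Z_j$ has absolute value at most $2^{-j}$ for all $i\ne i'$. A random list works, by Hoeffding's inequality and a union bound. With $u_1,\dots,u_N$ the standard basis, let
\[
\cX_0=\{au_1,\dots,au_N\},\qquad\cX=\cX_0\cup\bigcup_{j\ge1}a2^{-j}Z_j.
\]

\emph{Part (b).} The functions with $\theta=\pm u_i$ differ by $2a$ at $au_i$ and vanish on the rest of $\cX_0$. This gives the eluder bound. If $\cF\subseteq\cB_K$, it follows that $\phi(au_i)$ has distance at least $a$ from the span of the features of the other points of $\cX_0$. So each new point of $\cX_0$ increases the log-determinant by at least $\log(1+a^2/\lambda)$.

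\emph{Part (c).} Under $\theta=0$, some action $au_i$ is never played with probability at least $1-T/N\ge1/2$. This event has the same probability under $\theta=u_i$, and on it the regret is $aT$.

\emph{Part (a).} Let $k=a\sqrt T$, so the goal is $C\sqrt{kT}\log(NT)$. If $k<1$, the trivial bound $2aT$ suffices. Otherwise fix $j\ge1$ with $\sqrt k<2^j\le2\sqrt k$. Let $\eta=a2^{-j}\le\sqrt{k/T}$, and let $L$ be a large constant multiple of $\log(NT)$.

A \emph{probe} plays $\eta z$, with $z$ uniform in $Z_j$, and observes a reward $y$. The variable $2^jyz_i$ has mean within $\eta$ of $a\theta_i$. It is sub-Gaussian with variance proxy $2\cdot4^j$. Let $\hat f_n(i)$ be its average over the first $n$ probes. Except with probability $2e^{-L}$,
\begin{equation}\label{eq:probe}
|\hat f_n(i)-a\theta_i|\le w_n:=\eta+2^{j+1}\sqrt{L/n}.
\end{equation}
Set $\hat f_0=0$ and $w_0=1$.

The algorithm keeps a list of actions, initially $\bigcup_{l<j}a2^{-l}Z_l$. It adds $au_i$ to the list as soon as $\hat f_n(i)\ge2w_n$, where $n$ is the number of probes so far. A listed action that has been played $m$ times has index equal to its empirical mean plus $\sqrt{2L/m}$, or $+\infty$ if $m=0$. Probing has index $3w_n$. In each round the algorithm takes the option with the largest index.

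By a union bound, with probability at least $1-1/T$, \eqref{eq:probe} holds for all $i$ and $n$, and every empirical mean is within $\sqrt{2L/m}$ of its expectation. We work on this event.

Each added action has $a\theta_i\ge w_n\ge\eta$. Since $\|\theta\|_1\le1$, at most $2^j$ actions are added. So the list has at most $Ck\log N$ members. Every unlisted action has mean at most $3w_n$. For actions in $\cX_0$ this follows from \eqref{eq:probe}, and the remaining ones have mean at most $\eta$. Hence the largest index is always at least $\sup f$.

A probe therefore has regret at most $3w_n+\eta\le4w_n$. In total, the probes cost at most $C(1+\eta T+2^j\sqrt{LT})\le C\sqrt{kTL}$. A listed action has regret at most $2$ on its first play, and at most $2\sqrt{2L/m}$ after $m$ plays. By Cauchy--Schwarz, these plays cost at most $C\sqrt{k\log N\cdot TL}$. The failure event adds at most $2$. The total is at most $C\sqrt{kT}\log(NT)$.
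\end{proof}

\end{document}
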